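# How Much Randomization Does an Experiment Need?

Claude

*Autonomous unpublished manuscript*

## A. The Demand for Randomization

This paper determines how much an experiment must randomize to satisfy its audience. Banerjee, Chassang, Montero, and Snowberg (2020, henceforth BCMS) treat two extremes. A single Bayesian gains nothing by randomizing (see also Kasy, 2016). Against an audience diverse enough to object to every assignment, a deterministic experiment loses a fixed amount, while a randomized controlled trial (RCT) with $N$ participants loses at most $1/\sqrt N$. This leaves open how large the audience must be, and how much randomness it calls for.

Section B answers both questions. The best experiment that randomizes over $L$ assignments, facing the worst audience of $M$ priors, has a loss of order

$$\frac1{\sqrt N}+\frac1{\sqrt L}\min\left\{1,\frac{\ln M}{N}\right\}.$$

When $\ln M=o(\sqrt N)$, a deterministic experiment matches the worst-case guarantee of an RCT, including its leading constant. No audience requires more than $\log_2N$ random bits to reach the order of that guarantee, although an RCT uses about $N$.

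Section C gives a criterion that does account for $N$ bits, and finds its exact tradeoff between randomness and sample size. Section D contains the proofs.

*Framework.*—A state $p=(p_i^a)\in[0,1]^{2N}$ gives a success probability for each *cell* $(i,a)$, where $i\in\{1,\dots,N\}$ is a participant and $a\in\{0,1\}$ is a treatment. Given $p$, the potential outcomes $y_i^a\in\{0,1\}$ are independent with means $p_i^a$. They form a table $Y$. An assignment $\tau\in\{0,1\}^N$ reveals the outcomes $y_i=y_i^{\tau_i}$. An experiment $\mathcal E$ is a distribution over assignments, drawn independently of $(p,Y)$.

A policy rule maps the assignment and the observed outcomes to a possibly random action. The better action is 1 or 0 according to the sign of

$$\Delta\equiv\frac1N\sum_{i=1}^N(p_i^1-p_i^0).$$

As in BCMS, the loss from first-best in state $p$ is $|\Delta|$ times the probability of taking the worse action. An audience $H$ is a set of priors over states. Let $\ell(L,H)$ be the infimum, over all policy rules and all experiments supported on at most $L$ assignments, of the largest expected loss under a prior in $H$. Replacing $H$ by its convex hull does not change this value.

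*Earlier work.*—Kallus (2021) and Nordin and Schultzberg (2022) study how restricting randomization affects the worst-case error of the difference in means. The lower bounds here hold for every way of analyzing the data. Hull (2026) and Sudijono, Dobriban, and Tchetgen Tchetgen (2026) optimize over both designs and estimators, with no limit on randomness. Chen, Valiant, and Valiant (2020) compute near-optimal linear estimators for a given sampling scheme. Canetti, Even, and Goldreich (1995) bound the coin tosses needed to estimate an average from few queries. To my knowledge, Propositions 1 and 4, which are the main results, are new.

## B. Robustness to an Adversarial Audience

Let $\ell_N(L,M)\equiv\sup_{|H|\le M}\ell(L,H)$. The priors are arbitrary, and may correlate the $2N$ cells in any way. The symbol $\asymp$ denotes equality up to universal positive factors.

The benchmark is the usual minimax-regret constant (Hirano and Porter, 2009; Stoye, 2009),

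$$c^*\equiv\max_{x\ge0}x\,\Phi(-x)\approx0.17,$$

where $\Phi$ is the standard normal distribution function. Independent coin flips guarantee a loss of at most $(c^*+o(1))/\sqrt N$ under all priors. There is a single prior under which no experiment does better. Both facts are verified in Section D.

PROPOSITION 1: *(i) For all $N,L,M\ge1$,*

$$\ell_N(L,M)\asymp\frac1{\sqrt N}+\frac1{\sqrt L}\min\left\{1,\frac{\ln M}{N}\right\}.$$

*(ii) If $N\to\infty$ with $L\le N$ and $\ln M=o(\sqrt{NL})$, then $\sqrt N\,\ell_N(L,M)\to c^*$.*

*When randomization is needed.*—Take $L=1$. If $\ln M=o(\sqrt N)$, then one assignment and one policy rule, both announced in advance, give every member of the audience the guarantee of an RCT. The audience may, for instance, contain every prior that can be described in $o(\sqrt N)$ bits of a fixed language. If instead $\ln M/\sqrt N\to\infty$, there are audiences against which every deterministic experiment loses an unbounded multiple of what an RCT loses.

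A union bound for the difference in means gives only $\sqrt{\ln (2M)/N}$, which has the order of an RCT only for bounded audiences. The improvement comes from using the audience's own predictions. The decision-maker pools the priors, predicts both potential outcomes, and compares prediction errors across treatments. On observed cells these errors have no large common component under any member's prior. For almost all assignments this property carries over to the unobserved cells, which leaves the assignment little to be confounded with.

The estimator has the augmented form of Robins, Rotnitzky, and Zhao (1994), with predictions averaged as in Yang and Barron (1999). Its analysis uses Marton's (1986) coupling and Tropp's (2011) matrix supermartingale. A similar $\sqrt N$ threshold appears as a sparsity condition for regression adjustment in randomized experiments (Bloniarz et al., 2016).

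*Unstructured doubt.*—An audience may also be infinite. Following Hansen and Sargent (2001), let $H(q,\kappa)$ contain every prior under which the distribution of $Y$ has relative entropy at most $\kappa$ with respect to a reference distribution $q$.

PROPOSITION 2: *For all $N,L\ge1$ and $\kappa\ge0$,*

$$\sup_q\ell(L,H(q,\kappa))\asymp\frac1{\sqrt N}+\frac1{\sqrt L}\min\left\{1,\sqrt{\frac\kappa N}\right\}.$$

*Against the audience of all priors, $\ell(L,H)\asymp1/\sqrt{\min\{L,N\}}$.*

Thus an experiment that draws from a list of $L$ assignments is, up to a constant, no more robust than an RCT with $L$ participants. Neither a larger sample nor a better estimator removes this limit. The upper bound is a sampling argument in the manner of Newman (1991).

These propositions concern the worst audience of a given size or radius. For a particular small audience, mixing can still improve the payoff by an amount of order $1/\sqrt N$. The upper bounds establish existence and make no claim about computation.

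## C. Readers with Their Own Questions

The criterion of Section B fixes one decision. Experiments are also reanalyzed by readers who have other decisions to make. A *reader* consists of a prior over states, a finite set of actions, and a payoff in $[0,1]$ that depends on the state and the action. She uses any data optimally.

Her outside option is a smaller experiment of her own. She recruits a sample $S$ that contains each participant independently with probability $\rho\in(0,1)$. After seeing $S$, she chooses an assignment $c_S\in\{0,1\}^S$. Let $\delta_\rho(\mathcal E)$ be the supremum, over readers, of the value of this option minus the value of observing $\mathcal E$. When $\delta_\rho(\mathcal E)=0$, all readers weakly prefer $\mathcal E$, as in Blackwell (1951).

A set $A$ of assignments *shatters* $S$ if every pattern in $\{0,1\}^S$ is the restriction of some $\tau\in A$. Define

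$$\Gamma_\rho(\mathcal E)\equiv\max_{A\subset\{0,1\}^N}\big[\mathcal E(A)-\mathrm{Prob}(A\text{ shatters }S)\big].$$

PROPOSITION 3: *For every experiment, $\frac12\Gamma_\rho(\mathcal E)\le\delta_\rho(\mathcal E)\le\Gamma_\rho(\mathcal E)$.*

Pajor's (1985) form of the Sauer–Shelah lemma states that $A$ shatters at least $|A|$ sets. In the present notation, it says that coin flips have $\Gamma_{1/2}=0$. No other experiment does, since singletons $A$ then force $\mathcal E(\tau)\le2^{-N}$. Matched pairs fail for every $\rho$, because their support shatters $S$ only when $S$ contains no pair, an event of probability $(1-\rho^2)^{N/2}$.

The next result gives the exact amount of randomness that readers require. Let $\mathrm{Ent}$ denote Shannon entropy in bits, with $\mathrm{Ent}(x)$ the entropy of a coin with success probability $x$. For $\rho\le1/2$, set

$$R(\rho)\equiv\mathrm{Ent}(\rho)-\tfrac12\mathrm{Ent}(2\rho).$$

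PROPOSITION 4: *Fix $\rho$ and let $N\to\infty$.*

*(i) If $\delta_\rho(\mathcal E_N)\to0$, then $\rho\le1/2$ and $\liminf\mathrm{Ent}(\mathcal E_N)/N\ge R(\rho)$.*

*(ii) Let $\rho<1/2$ and $R>R(\rho)$. Draw a list of $\lceil2^{RN}\rceil$ independent uniform assignments, and let $\mathcal E_N$ pick uniformly from that list. Then $\delta_\rho(\mathcal E_N)\to0$ in probability.*

Entropy is at most the logarithm of the number of assignments, so $R(\rho)$ is the exact rate for both measures. In (ii), the reader may be chosen after the list is known.

For example, $R(1/10)\approx0.11$, $R(1/4)\approx0.31$, and $R(1/2)=1$. The function $R$ is convex and lies between $\rho$ and $2\rho$. Each participant in the reader's own experiment therefore costs between one and two random bits to replace. By contrast, in Proposition 2 each bit doubles the effective sample size, until that size reaches $N$.

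## D. Proofs

Three standard facts are used throughout. First, for distributions $\mu$ and $P$ and any function $f$,

$$\mathbb E_\mu f\le \mathrm{KL}(\mu\|P)+\ln\mathbb E_Pe^f.\tag{1}$$

Second, let $X$ be a sum of martingale differences whose $r$th term lies, given the past, in an interval of length $c_r$, with $\sum c_r^2\le1$. Then

$$\mathbb Ee^{xX}\le e^{x^2/8}\ \text{ for all }x,\qquad\text{and}\qquad\mathbb Ee^{X^2}\le\sqrt2.\tag{2}$$

The first bound is Hoeffding's (1963). The second follows by integrating over $x\sim\mathcal N(0,2)$.

Third, let $G$ be a sum of independent mean-zero terms bounded by 4 in absolute value, with total variance $\sigma^2$. Then

$$x\,\mathrm{Prob}(G\ge x)\le c^*\sigma+24\quad\text{for all }x\ge0.\tag{3}$$

For $x\ge\sigma/c^*$ this follows from Chebyshev's inequality. For smaller $x$, use the Berry–Esseen bound $\mathrm{Prob}(G\ge x)\le\Phi(-x/\sigma)+4/\sigma$, and $4/c^*<24$.

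*The benchmark.*—Let $z_i=(2\tau_i-1)(2y_i-1)$. Under coin flips the $z_i$ are independent signs whose means sum to $N\Delta$. By (3), following their majority loses at most $c^*/\sqrt N+24/N$ in every state.

Conversely, let $p_i^1=1-p_i^0=(1+\Delta)/2$ for all $i$, with $\Delta=\pm x^*/\sqrt N$ equally likely, where $x^*\approx0.75$ attains $c^*$. Under any assignment the $z_i$ are i.i.d. with mean $\Delta$, and following their majority is Bayes optimal. Its loss is positive for every $N$, and is $(c^*+o(1))/\sqrt N$ by the central limit theorem. Hence, for a universal $c>0$, any audience containing this prior satisfies

$$\ell(L,H)\ge\frac{c}{\sqrt N}\qquad\text{and}\qquad\ell(L,H)\ge\frac{c^*-o(1)}{\sqrt N}.\tag{4}$$

LEMMA 1: *Let $H$ consist of $M$ priors, and let $k=\ln(5MN^2)$. For all $L\ge1$, $n\in\{1,\dots,N\}$, and $\theta\in(0,1)$,*

$$N\ell(L,H)\le\frac{c^*\sqrt N\big(1+\sqrt{2k/n}\big)+24}{1-\theta}+\frac1\theta\left(3\sqrt n+4\Big(\frac{Nk}{L}\Big)^{1/4}+8k\sqrt{\frac{N}{nL}}\right).$$

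**Proof of Lemma 1:** The proof defines an estimator, bounds its loss under every distribution of assignments that is close to uniform in relative entropy, and deduces that good assignments exist.

*Step 1: the estimator.* A *plan* $\omega$ consists of an assignment $\tau$ and an ordering $i_1,\dots,i_N$ of the participants. The ordering is used only in the analysis. Write $s_r=2\tau_{i_r}-1$.

Let $q$ be the average of the $M$ distributions of $Y$ induced by $H$. For $r\le n$, let $m_{i,r}^a$ be the expectation of $y_i^a$ under $q$, given the observed outcomes of $i_1,\dots,i_{r-1}$. Set it to zero on null events. The predictions for participant $i_r$ are

$$m_r^a\equiv m^a_{i_r,r}\quad(r\le n),\qquad m_r^a\equiv\frac1n\sum_{r'=1}^nm^a_{i_r,r'}\quad(r>n).$$

With residuals $v_r^a\equiv y_{i_r}^a-m_r^a$, define

$$\hat\Delta\equiv\frac1N\sum_{r=1}^N\Big(m_r^1-m_r^0+2s_rv_r^{\tau_{i_r}}\Big).$$

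This uses only observed outcomes. The rule takes action 1 if and only if $\hat\Delta>0$. Direct substitution gives

$$N(\hat\Delta-\Delta)=\sum_{r=1}^N(s_rw_r+\varepsilon_r),\tag{5}$$

where $w_r\equiv v_r^0+v_r^1$ and $\varepsilon_r\equiv(y_{i_r}^1-p_{i_r}^1)-(y_{i_r}^0-p_{i_r}^0)$. Note that $|w_r|\le2$, and that $w_r$ depends on the plan only through the ordering and $s_1,\dots,s_{r-1}$.

Fix $h\in H$. For each plan, regard the residuals as vectors in $L^2(h)$. The vectors $y_i^a-m_{i,r}^a$, over all plans, span a finite-dimensional space. On that space, write $v\otimes v$ for the operator $u\mapsto\langle u,v\rangle v$, and $\preceq$ for the positive semidefinite order. Recall that

$$\Big\|\sum_rv_r\otimes v_r\Big\|=\max_{\sum c_r^2=1}\Big\|\sum_rc_rv_r\Big\|^2.\tag{6}$$

*Step 2: observed residuals.* Let $X_r\equiv v_r^{\tau_{i_r}}\otimes v_r^{\tau_{i_r}}$ and $O\equiv\sum_{r\le n}X_r$. Then $0\preceq X_r\preceq I$. For every plan,

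$$\|O\|\le\ln(\sqrt2M)\qquad\text{and}\qquad\operatorname{tr}O\le\frac n4+\frac{\ln M}2.\tag{7}$$

For the first bound, take $X=\sum_{r\le n}c_rv_r^{\tau_{i_r}}$ with $\sum c_r^2=1$. Under $q$ it satisfies (2). The distribution of $Y$ under $h$ is at most $Mq$, so $\mathbb E_hX^2\le\ln\mathbb E_he^{X^2}\le\ln(\sqrt2M)$. Now apply (6).

For the second, decompose $\mathbb E_h(v_r^{\tau_{i_r}})^2$ into two parts. One is the expected conditional variance of the outcome under $h$, which is at most $1/4$. The other is the mean squared difference between its predictions under $h$ and under $q$. By Pinsker's inequality and the chain rule, these differences sum to at most half the relative entropy between the two distributions of the observed outcomes. That relative entropy is at most $\ln M$.

*Step 3: unobserved residuals.* Let $P$ be the uniform distribution over plans. Let $\mu$ be any distribution over plans with $t\equiv\mathrm{KL}(\mu\|P)\le k$. Let $\mathcal F_r$ record $i_1,\dots,i_r$ and their treatments, and set

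$$\bar O\equiv\sum_{r\le n}\mathbb E_P[X_r\mid\mathcal F_{r-1}].$$

Define $\bar O'$ in the same way, with the whole ordering added to every $\mathcal F_r$.

Given the ordering, each treatment of $i_r$ has probability $1/2$. Given only $\mathcal F_{r-1}$, each cell of a remaining participant comes next with probability at least $1/(2N)$. Together with convexity of $v\mapsto v\otimes v$, this gives

$$\sum_{r\le n}\sum_av_r^a\otimes v_r^a=2\bar O',\qquad\sum_{r>n}\sum_av_r^a\otimes v_r^a\preceq\frac{2N}n\bar O.\tag{8}$$

For a fixed symmetric matrix $A$ and a random symmetric matrix $X$, Lieb's theorem implies $\mathbb E\operatorname{tr}\exp(A+X)\le\operatorname{tr}\exp(A+\ln\mathbb Ee^X)$ (Tropp, 2012, Corollary 3.3). Put $\beta=1-e^{-1}$. Since $e^{-X_r}\preceq I-\beta X_r$,

$$\ln\mathbb E_P[e^{-X_r}\mid\mathcal F_{r-1}]\preceq-\beta\,\mathbb E_P[X_r\mid\mathcal F_{r-1}].$$

The trace exponential is monotone, so successive conditioning yields $\mathbb E_P\operatorname{tr}[\exp(\beta\bar O-O)-I]\le0$.

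The operator $\beta\bar O-O$ has rank at most $2N^2$. If $\lambda$ is the positive part of its largest eigenvalue, the trace is therefore at least $e^\lambda-1-2N^2$. Hence $\mathbb E_Pe^\lambda\le3N^2$. By (1) and (7),

$$\beta\,\mathbb E_\mu\|\bar O\|\le\ln(\sqrt2M)+\ln(3N^2)+t\le2k.$$

So $\mathbb E_\mu\|\bar O\|\le4k$. The same argument applies to $\bar O'$. Let $V\equiv\sum_{r\le N}w_r\otimes w_r$. Since $w_r\otimes w_r\preceq2\sum_av_r^a\otimes v_r^a$, (8) gives

$$\mathbb E_\mu\|V\|\le32kN/n.\tag{9}$$

Under $P$, the variable $(\operatorname{tr}\bar O-\operatorname{tr}O)/\sqrt n$ satisfies (2). Applying (1) and optimizing over $x$ shows that its mean under $\mu$ is at most $\sqrt{t/2}$. With (7),

$$\mathbb E_\mu\operatorname{tr}\bar O\le\frac n4+\frac k2+\sqrt{\frac{nk}2}=\frac n4\Big(1+\sqrt{2k/n}\Big)^2.\tag{10}$$

*Step 4: comparison with coin flips.* Draw the plan from $\mu$ and, independently, $(p,Y)$ from $h$. Let $b_r$ be the mean of $s_r$ given the ordering and $s_1,\dots,s_{r-1}$. Pinsker's inequality and the chain rule give $\mathbb E\sum_rb_r^2\le2t$.

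Draw the ordering first and then the signs one at a time. Couple each $s_r$ with a sign $s_r'$ that, given all earlier draws, is fair and differs from $s_r$ with probability $|b_r|/2$. Split (5) as $G+Q$, where

$$G\equiv\sum_{r>n}(s_r'w_r+\varepsilon_r),$$

$$Q\equiv\sum_{r\le n}(s'_rw_r+\varepsilon_r)+\sum_{r\le N}(s_r-s_r'-b_r)w_r+\sum_{r\le N}b_rw_r.$$

The first sum in $Q$ has mean absolute value at most $2\sqrt n+\sqrt{n/2}$. Given $(p,Y)$, the second is a sum of martingale differences, so its second moment is at most $8\,\mathbb E\sum_r|b_r|\le8\sqrt{2Nt}$. In the third, the $b_r$ depend only on the plan. By (6), its mean absolute value is at most $\mathbb E_\mu\big[(\|V\|\sum_rb_r^2)^{1/2}\big]$. The Cauchy–Schwarz inequality and (9) now give

$$\mathbb E|Q|\le3\sqrt n+4(Nt)^{1/4}+8\sqrt{ktN/n}.\tag{11}$$

Condition on $p$, the ordering, and the treatments and potential outcomes of the first $n$ participants. The terms of $G$ are then independent, have mean zero, and are bounded by 4. Let $\sigma^2$ be their total conditional variance.

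For $r>n$, the vector $\varepsilon_r$ is orthogonal to $v_r^1-v_r^0-\varepsilon_r$, which depends only on $p$ and on other participants' outcomes. Hence

$$\|w_r\|^2+\|\varepsilon_r\|^2\le\|v_r^1+v_r^0\|^2+\|v_r^1-v_r^0\|^2=2\sum_a\|v_r^a\|^2.$$

By (8) and (10), $\mathbb E\sigma\le\sqrt N(1+\sqrt{2k/n})$.

*Step 5: the loss.* Put $x=N|\Delta|$. If the rule errs, then either $-\operatorname{sign}(\Delta)G\ge(1-\theta)x$ or $|Q|\ge\theta x$. Apply (3) conditionally to the first event, and use $x\mathbf 1_{|Q|\ge\theta x}\le|Q|/\theta$ for the second. Writing $\ell_h(\omega)$ for the expected loss of plan $\omega$ under $h$, this gives

$$N\,\mathbb E_\mu\ell_h(\omega)\le\frac{c^*\sqrt N(1+\sqrt{2k/n})+24}{1-\theta}+\frac{3\sqrt n+4(Nt)^{1/4}+8\sqrt{ktN/n}}\theta\equiv B(t).\tag{12}$$

The function $B$ is increasing and concave, and $B(k/L)$ is the bound in the lemma.

*Step 6: choosing the plans.* Draw $\omega^1,\dots,\omega^L$ independently from $P$. Let $D_h$ be the event that $\frac NL\sum_j\ell_h(\omega^j)>B(k/L)$.

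Suppose $D_h$ had probability at least $1/M$. Conditioning on it would give a distribution with relative entropy at most $\ln M\le k$ with respect to $P^{\otimes L}$. Because the reference is a product, the marginals would have relative entropies $t_j$ with $\sum_jt_j\le k$. By (12) and concavity, the conditional mean of $\frac NL\sum_j\ell_h(\omega^j)$ would be at most $B(k/L)$, a contradiction.

So each $D_h$ has probability below $1/M$, and some list of plans avoids all of them. Pick uniformly from that list. If several plans share an assignment, the policy rule randomizes among their orderings. ■

LEMMA 2: *Fix assignments $\tau^1,\dots,\tau^L$, an integer $1\le n\le N$, and $\gamma\in(0,1/2]$. There is a prior under which each of these assignments loses at least*

$$\frac{\gamma n}{160N\sqrt L},$$

*whatever the policy rule. It is supported on states with $|p_i^a-\frac12|\le\gamma$ for $i\le n$, and $p_i^a=\frac12$ for $i>n$.*

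**Proof of Lemma 2:** The prior contains one random sign for each assignment, placed on the cells that this assignment does not observe.

Among the $2n$ cells of the first $n$ participants, let $U_j$ be the $n$ cells not observed under $\tau^j$. For $g\in\{-1,1\}^L$ and each of these $2n$ cells $c$, define

$$x_c(g)\equiv\frac14\sin\Big(\frac1{\sqrt L}\sum_{j:\,c\in U_j}g_j\Big),\qquad F(g)\equiv\frac1{2n}\sum_cx_c(g).$$

Let $b\equiv\frac14\sin(1/\sqrt L)\ge1/(5\sqrt L)$. Draw $g$ uniformly and, independently, $u$ uniformly on $[-b,b]$. For $i\le n$, set

$$p_i^a=\tfrac12+(2a-1)\,\gamma\,\big(x_{(i,a)}(g)-F(g)+u\big).$$

The last factor is at most $3/4$ in absolute value, and $\Delta=2\gamma nu/N$.

Fix $j$ and all signs other than $g_j$. Let $g^+$ and $g^-$ be the two completions, and let $d\equiv F(g^+)-F(g^-)$. Then

$$d=\frac bn\sum_{c\in U_j}\cos\Big(\frac1{\sqrt L}\sum_{j'\ne j:\,c\in U_{j'}}g_{j'}\Big).$$

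So $|d|\le b$. Averaging over the other signs gives $\mathbb Ed\ge b\cos^L(1/\sqrt L)\ge b/2$, and therefore $\mathbb Ed^2\ge b^2/4$.

The states $(g^-,u)$ and $(g^+,u+d)$ agree on every cell that $\tau^j$ observes. Under $\tau^j$, any rule thus takes action 1 with the same probability in both. When $u$ lies between 0 and $-d$, both states are in the support of the prior, and their treatment effects have opposite signs. Their losses then sum to at least $(2\gamma n/N)\min\{|u|,|u+d|\}$.

This minimum integrates to $d^2/4$ over such $u$, and each state has conditional density $1/(4b)$. The expected loss under $\tau^j$ is therefore at least

$$\frac{2\gamma n}N\cdot\frac{\mathbb Ed^2}{16b}\ge\frac{\gamma nb}{32N}\ge\frac{\gamma n}{160N\sqrt L}.\qquad■$$

**Proof of Proposition 1:** Consider first the upper bound in (i). If $\ln M\le N$, apply Lemma 1 with $n=N$ and $\theta=1/2$, using $k\le3N$ and $k\le\ln M+3\sqrt N$. If $\ln M>N$, use the bound for the audience of all priors in Proposition 2, which is proved independently below.

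For the lower bound, let $n=\min\{N,\lfloor\log_4M\rfloor\}$, and suppose $n\ge1$. Let $H$ consist of the $4^n$ point masses on states with $p_i^a\in\{0,1\}$ for $i\le n$ and $p_i^a=1/2$ otherwise. Fix a rule and an experiment with at most $L$ assignments. By Lemma 2 with $\gamma=1/2$, some state $p$ in the support of that lemma's prior has loss at least $n/(320N\sqrt L)$.

Round the entries of $p$ for the first $n$ participants independently to 0 or 1, preserving their means. This gives a random state in $H$, and leaves the overall distribution of the data unchanged. Its effect $\Delta'$ satisfies $\mathbb E\Delta'=\Delta$ and $\mathbb E|\Delta'-\Delta|\le1/\sqrt N$. Action $a$ loses $\max\{\Delta,0\}-a\Delta$, so by Jensen's inequality rounding lowers the expected loss by at most $1/\sqrt N$. Hence

$$\ell_N(L,M)\ge\frac n{320N\sqrt L}-\frac1{\sqrt N},$$

which also holds trivially when $n=0$. Combining this with (4), and using $\min\{N,\ln M\}\le(n+1)\ln4$, proves (i).

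For (ii), the hypotheses imply $k+k^2/L=o(N)$. Choose $n=o(N)$ with $n/(k+k^2/L)\to\infty$. Lemma 1 gives $\limsup\sqrt N\,\ell_N(L,M)\le c^*/(1-\theta)$ for every $\theta\in(0,1)$. The matching lower bound is (4). ■

**Proof of Proposition 2:** Use the estimator of Lemma 1 with every prediction equal to $1/2$. By (5), $N(\hat\Delta-\Delta)=Z+\sum_r\varepsilon_r$, where

$$Z\equiv\sum_i(2\tau_i-1)(y_i^0+y_i^1-1).$$

For a fixed table and a uniform assignment, (2) gives $\mathbb E\exp(Z^2/4N)\le\sqrt2$. Averaging over $L$ independent assignments shows that some list satisfies $\mathbb E_q\exp(\sum_jZ_j^2/4N)\le2^{L/2}$. By (1), every $h\in H(q,\kappa)$ then has

$$\frac1L\sum_j\mathbb E_hZ_j^2\le N\Big(2\ln2+\frac{4\kappa}L\Big).$$

The loss is at most $\mathbb E|\hat\Delta-\Delta|$, and $\mathbb E(\sum_r\varepsilon_r)^2\le N/2$. Thus

$$\ell(L,H(q,\kappa))\le\frac2{\sqrt N}+2\sqrt{\frac\kappa{NL}}.$$

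When $q$ is uniform and $\kappa=2N\ln2$, the audience contains all priors. This completes the upper bound.

For the lower bound, centering the audience at the prior behind (4) gives $c/\sqrt N$. Next take $q$ uniform. A state with all $|p_i^a-\frac12|\le\gamma$ induces relative entropy at most $8N\gamma^2$. Apply Lemma 2 with $n=N$ and $\gamma=\min\{1/2,\sqrt{\kappa/(8N)}\}$. Both lower bounds also apply to the audience of all priors. ■

**Proof of Proposition 3:** Fix the reader's assignments $c=(c_S)$. By the finite form of Strassen's (1965) theorem, the smallest value of $\mathrm{Prob}(\tau_S\ne c_S)$ over couplings of $\tau\sim\mathcal E$ and $S$ is

$$\max_A\big[\mathcal E(A)-\mathrm{Prob}(\tau_S=c_S\text{ for some }\tau\in A)\big]\le\Gamma_\rho(\mathcal E).\tag{13}$$

After observing $\mathcal E$, the reader can draw $S$ from this coupling given $\tau$. Whenever $\tau_S=c_S$, she acts as she would have acted in her own experiment. She loses at most $\Gamma_\rho(\mathcal E)$.

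For the lower bound, fix $A$. For each $S$ that $A$ does not shatter, let $c_S$ be a pattern that no member of $A$ takes on $S$. Consider a reader whose prior is uniform over states in $\{0,1\}^{2N}$. She may abstain, for a payoff of $1/2$. Alternatively, she may name an unshattered $S$ and predict all its outcomes under $c_S$, earning 1 if she is right and 0 otherwise.

Her own experiment is worth at least $1-\frac12\mathrm{Prob}(A\text{ shatters }S)$. Under $\mathcal E$, whenever $\tau\in A$, every prediction involves an unobserved fair bit. So $\mathcal E$ is worth at most $1-\frac12\mathcal E(A)$. Subtracting and maximizing over $A$ gives the result. ■

**Proof of Proposition 4:** For (i), relabel treatments if necessary so that $\mathcal E_N$ treats at most $N/2$ participants in expectation. Let $c_S$ treat all of $S$. By (13) and Proposition 3, there is a coupling under which $\tau$ treats all of $S$ with probability tending to one.

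Let $\chi_i=\mathbf 1_{i\in S}$, and let $J$ be an independent uniform participant. Then

$$\mathrm{Ent}(\tau)\ge\mathrm{Ent}(S)-\mathrm{Ent}(S\mid\tau)\ge N\,\mathrm{Ent}(\rho)-\sum_i\mathrm{Ent}(\chi_i\mid\tau_i)\ge N\big[\mathrm{Ent}(\rho)-\mathrm{Ent}(\chi_J\mid\tau_J)\big].$$

In any subsequential limit of the distribution of $(\chi_J,\tau_J)$, the event $\chi_J=1$ has probability $\rho$ and implies $\tau_J=1$. The latter event has some probability $\pi\le1/2$. Hence $\rho\le\pi\le1/2$. The limiting conditional entropy is $\pi\,\mathrm{Ent}(\rho/\pi)$. By concavity this is nondecreasing in $\pi$, so it is at most $\frac12\mathrm{Ent}(2\rho)$. This proves (i).

For (ii), there are too many choices of $c$ for a direct union bound. The proof reduces each choice to a short list of subcubes. Step 1 proceeds one coordinate at a time, as in McDiarmid (1980), and Step 2 is a covering argument in the manner of Wyner (1975). Set $\eta=(R-R(\rho))/3$.

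*Step 1: a coupling that reveals little.* Fix $c$ and draw $S$. Construct $\tau_1,\tau_2,\dots$ so that, for each $i$, the vector $\tau_{<i}$ is uniform and independent of $S\cap\{i,\dots,N\}$. Suppose this holds at $i$. Write $S_{>i}=S\cap\{i+1,\dots,N\}$, and let

$$\phi(a)\equiv\mathrm{Prob}\big((c_S)_i=a\mid\tau_{<i},\ S_{>i},\ i\in S\big).$$

If $i\in S$, set $\tau_i=(c_S)_i$. Otherwise, set $\tau_i=a$ with probability $(\frac12-\rho\phi(a))/(1-\rho)$. Given $(\tau_{<i},S_{>i})$, participant $i$ belongs to $S$ with probability $\rho$, so $\tau_i$ is fair. This continues the induction. In the end $\tau$ is uniform and $\tau_S=c_S$.

Define

$$\iota(\tau,S)\equiv\log_2\frac{\mathrm{Prob}(S\mid\tau)}{\mathrm{Prob}(S)}=\sum_i\log_2\big(2\,\mathrm{Prob}(\tau_i\mid S,\tau_{<i})\big).$$

For $i\notin S$, both treatments have conditional probability at least $\nu\equiv(\frac12-\rho)/(1-\rho)>0$. The terms of the sum are therefore bounded. They equal 1 for $i\in S$, and have conditional mean at most $1-\mathrm{Ent}(\nu)$ otherwise. Expanding the entropies shows that

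$$\rho+(1-\rho)(1-\mathrm{Ent}(\nu))=R(\rho).$$

Apply Chebyshev's inequality to $|S|$ and to the sum of conditionally centered terms. It follows that

$$\mathrm{Prob}\big(\iota>(R(\rho)+\eta)N\big)=o(1),\quad\text{uniformly in }c.\tag{14}$$

*Step 2: covering with few subcubes.* Let $\mathcal S$ be any family of samples. Associate with each $S$ the subcube $\{\tau:\tau_S=c_S\}$. Draw $T\equiv\lceil2^{(R(\rho)+2\eta)N}\rceil$ independent samples, and let $U$ be the union of the subcubes of those that belong to $\mathcal S$.

For each $\tau$, let $\mathcal S_\tau$ consist of the $S\in\mathcal S$ with $\mathrm{Prob}(S\mid\tau)>0$ and $\iota(\tau,S)\le(R(\rho)+\eta)N$. Put $x_\tau\equiv\mathrm{Prob}(\mathcal S_\tau\mid\tau)$. Each draw falls in $\mathcal S_\tau$ with probability at least $2^{-(R(\rho)+\eta)N}x_\tau$. Hence

$$\mathrm{Prob}(\tau\in U)\ge1-\exp(-2^{\eta N}x_\tau)\ge\big(1-\exp(-2^{\eta N})\big)x_\tau.$$

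By (14), the average of $x_\tau$ is at least $\mathrm{Prob}(\mathcal S)-o(1)$. So some union $U$ of at most $T$ subcubes from $\mathcal S$ satisfies

$$2^{-N}|U|\ge\mathrm{Prob}(\mathcal S)-o(1),\tag{15}$$

uniformly in $c$ and $\mathcal S$.

*Step 3: one list for all readers.* There are at most $(3^N+1)^T\le4^{NT}$ unions of at most $T$ subcubes. Let $L=\lceil2^{RN}\rceil$. By Hoeffding's inequality, outside an event of probability at most $4^{NT}\exp(-2L/N^2)\to0$, every such union satisfies

$$\mathcal E_N(U)\ge2^{-N}|U|-1/N.$$

Fix a list with this property, and any set $A$. Let $\mathcal S$ be the family of samples that $A$ does not shatter. For $S\in\mathcal S$, let $c_S$ be a pattern that $A$ misses, and choose the other $c_S$ arbitrarily. The union $U$ in (15) is disjoint from $A$, so

$$\mathcal E_N(A)\le1-\mathcal E_N(U)\le\mathrm{Prob}(A\text{ shatters }S)+o(1),$$

uniformly in $A$. Thus $\Gamma_\rho(\mathcal E_N)\to0$, and Proposition 3 completes the proof. ■

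## REFERENCES

**Banerjee, Abhijit V., Sylvain Chassang, Sergio Montero, and Erik Snowberg.** 2020. "A Theory of Experimenters: Robustness, Randomization, and Balance." *American Economic Review*, 110(4): 1206–1230, and Online Appendix.

**Blackwell, David.** 1951. "Comparison of Experiments." In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 93–102. Berkeley, CA: University of California Press.

**Bloniarz, Adam, Hanzhong Liu, Cun-Hui Zhang, Jasjeet S. Sekhon, and Bin Yu.** 2016. "Lasso Adjustments of Treatment Effect Estimates in Randomized Experiments." *Proceedings of the National Academy of Sciences*, 113(27): 7383–7390.

**Canetti, Ran, Guy Even, and Oded Goldreich.** 1995. "Lower Bounds for Sampling Algorithms for Estimating the Average." *Information Processing Letters*, 53(1): 17–25.

**Chen, Justin Y., Gregory Valiant, and Paul Valiant.** 2020. "Worst-Case Analysis for Randomly Collected Data." arXiv:1911.03605.

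**Hansen, Lars Peter, and Thomas J. Sargent.** 2001. "Robust Control and Model Uncertainty." *American Economic Review*, 91(2): 60–66.

**Hirano, Keisuke, and Jack R. Porter.** 2009. "Asymptotics for Statistical Treatment Rules." *Econometrica*, 77(5): 1683–1701.

**Hoeffding, Wassily.** 1963. "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association*, 58(301): 13–30.

**Hull, Peter.** 2026. "Robust Experimental Design and Estimation with Bounded Potential Outcomes." arXiv:2608.09812.

**Kallus, Nathan.** 2021. "On the Optimality of Randomization in Experimental Design: How to Randomize for Minimax Variance and Design-Based Inference." *Journal of the Royal Statistical Society, Series B*, 83(2): 404–409.

**Kasy, Maximilian.** 2016. "Why Experimenters Might Not Always Want to Randomize, and What They Could Do Instead." *Political Analysis*, 24(3): 324–338.

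**Marton, Katalin.** 1986. "A Simple Proof of the Blowing-Up Lemma." *IEEE Transactions on Information Theory*, 32(3): 445–446.

**McDiarmid, Colin.** 1980. "Clutter Percolation and Random Graphs." *Mathematical Programming Study*, 13: 17–25.

**Newman, Ilan.** 1991. "Private vs. Common Random Bits in Communication Complexity." *Information Processing Letters*, 39(2): 67–71.

**Nordin, Mattias, and Mårten Schultzberg.** 2022. "Properties of Restricted Randomization with Implications for Experimental Design." *Journal of Causal Inference*, 10(1): 227–245.

**Pajor, Alain.** 1985. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Paris: Hermann.

**Robins, James M., Andrea Rotnitzky, and Lue Ping Zhao.** 1994. "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed." *Journal of the American Statistical Association*, 89(427): 846–866.

**Stoye, Jörg.** 2009. "Minimax Regret Treatment Choice with Finite Samples." *Journal of Econometrics*, 151(1): 70–81.

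**Strassen, Volker.** 1965. "The Existence of Probability Measures with Given Marginals." *Annals of Mathematical Statistics*, 36(2): 423–439.

**Sudijono, Timothy, Edgar Dobriban, and Eric Tchetgen Tchetgen.** 2026. "Sharp Minimax Theory for Randomized Experiments." arXiv:2608.13822.

**Tropp, Joel A.** 2011. "Freedman's Inequality for Matrix Martingales." *Electronic Communications in Probability*, 16: 262–270.

**Tropp, Joel A.** 2012. "User-Friendly Tail Bounds for Sums of Random Matrices." *Foundations of Computational Mathematics*, 12(4): 389–434.

**Wyner, Aaron D.** 1975. "The Common Information of Two Dependent Random Variables." *IEEE Transactions on Information Theory*, 21(2): 163–179.

**Yang, Yuhong, and Andrew Barron.** 1999. "Information-Theoretic Determination of Minimax Rates of Convergence." *The Annals of Statistics*, 27(5): 1564–1599.
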